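# On the $p$-Median Problem with a Forbidden Submatrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance of the $p$-median problem without opening costs, metric or not, is described by the weighted 0-1 matrix of its balls. Assuming P $\ne$ NP, we determine for which matrices $F$ the instances with no submatrix $F$ admit, for every fixed $\epsilon>0$, a polynomial algorithm that finds at most $(1+\epsilon)p$ centers at least as good as the best $p$. This happens exactly when each component of $F$ is a path, or a subdivided claw centered at a column with a leg of length at most three. The same condition decides whether maximum coverage and minimum cardinality set cover have polynomial time approximation schemes. We also characterize the matrices whose linear relaxation is integral for all $p$.

## 1. INTRODUCTION

This paper asks which local restrictions make the $p$-median problem easy. We give a complete answer, for approximation schemes, when the restriction is one forbidden submatrix.

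Let $V$ be a set of sites, and let $c(u,v)$ be the nonnegative integer cost of serving a customer $u$ from $v\in V$. The *$p$-median problem* asks for a set $X$ of $p\ge1$ sites, called centers, that minimizes $\sum_u\min_{v\in X}c(u,v)$. No triangle inequality is assumed, and a forbidden assignment can be given a large cost.

Let $d_0<\dots<d_k$ be the distinct costs of a customer $u$. Its *balls* are the sets $R_j=\{v: c(u,v)\le d_j\}$ for $j<k$. The customer pays $d_0$, plus $d_{j+1}-d_j$ for each ball $R_j$ that contains no center [15]. Let $M$ be the 0-1 matrix whose columns are the sites and whose rows are the distinct balls. We identify a row with the set of columns where it has a one. Up to a constant, the cost of $X$ is
$$f(X)=\sum_{R:\,R\cap X=\emptyset}w(R),$$
for nonnegative integer weights $w$. Let $f_p$ be the minimum of $f$ over the sets of size $p$. The corresponding linear relaxation is

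$$\begin{aligned}
(1)\quad&\textstyle\sum_{v\in V}y(v)=p,\\
(2)\quad&\textstyle\sum_{v\in R}y(v)+z(R)\ge1&&\text{for each row }R,\\
(3)\quad&0\le y\le1,\quad z\ge0.
\end{aligned}$$

Baïou and Barahona [3, 4] characterized the graphs on which the $p$-median relaxation is integral. In the bipartite case the obstructions are a subdivided claw $H$, and an odd cycle with one more site. See also [5]. Those results concern all costs at once, so they exclude subgraphs and do not apply to large complete networks. Excluding a submatrix of $M$ restricts only the order in which the customers rank the sites.

For general matrices see [14, 16, 21]. Set cover with restricted small submatrices was studied in [8]. Local search gives approximation schemes when two solutions can always be compared through a graph with small separators [9, 10, 22]. Recent results on geometric coverage are in [7].

The closest classification that we know concerns stable sets in graphs with one forbidden induced subgraph. That problem is NP-hard unless each component of the forbidden graph is a path or a subdivided claw [1]. In the remaining cases it is quasi-polynomial, however long the legs are [11, 18]. For matrices we find that the lengths of the legs matter.

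We need some definitions. Let $G(M)$ be the bipartite graph that joins each row to its columns. The *components* of $M$ are those of $G(M)$. We call $M$ *$F$-free* if no submatrix equals $F$ up to permutations of rows and of columns. Transposition is not allowed. The *tripod* $T(a,b,c)$ is the matrix whose graph consists of three paths, with $a,b,c\ge1$ edges, that start at a common **column**. These paths are its *legs*. The graph $H$ of [3] is $T(2,2,2)$.

For $0<\epsilon<1$ consider three tasks.

- **(A)** Given $M,w,p$, find $X$ with $|X|\le(1+\epsilon)p$ and $f(X)\le f_p$.
- **(B)** Given $M,w,p$, find $p$ columns that cover at least $1-\epsilon$ times the largest weight that $p$ columns can cover.
- **(C)** Given $M$ with no zero row, cover all rows with at most $(1+\epsilon)\tau(M)$ columns, where $\tau(M)$ is the minimum.

A task has a *scheme* if it can be done in polynomial time for each fixed $\epsilon$. Our main result is the following dichotomy.

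**Theorem 1.** *Assume P $\ne$ NP, and let $F$ be a 0-1 matrix. Each of the tasks (A), (B), (C) has a scheme on $F$-free matrices if and only if*

- *(i) every component of $F$ is a path or a tripod, and*
- *(ii) each of these tripods has a leg of length at most three.*

A single row or column counts as a path. Thus excluding $T(3,t,t)$ gives a scheme for every $t$, while excluding $T(4,4,4)$ does not.

The algorithm is the interchange heuristic. Call $X$ *$r$-optimal* if $f(X)$ cannot be decreased by exchanging at most $r$ of its columns for equally many others.

**Theorem 2.** *Let $F$ satisfy (i) and (ii). For $0<\epsilon<1$ there is an integer $r\le(2/\epsilon)^{O_F(1)}$ such that, for every $F$-free instance and every $p$, each $r$-optimal set $X$ of size $\min\{|V|,\lfloor(1+\epsilon)p\rfloor\}$ has $f(X)\le f_p$. Moreover, task (A) has a scheme on $F$-free matrices.*

Already for $F=H$ the class contains the edge cover matrices of all graphs, the matrices of arcs of a circle, and the unions of two laminar families. So $G(M)$ may be an expander, or contain large complete bipartite graphs. The separators in our proof therefore come from a carefully chosen graph that compares two solutions.

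For the linear relaxation, the obstructions of [3] reappear as submatrices. An *odd cycle matrix* is the edge-node incidence matrix of an odd cycle.

**Theorem 3.** *The polyhedron (1)–(3) is integral for every integer $p$ if and only if $M$ contains neither $H$, nor an odd cycle matrix with an additional zero column.*

Section 2 contains preliminaries, and Section 3 proves the necessity part of Theorem 1. Section 4 contains the structural core of the sufficiency part, which is completed in Section 5 together with Theorem 2. Section 6 proves Theorem 3. Section 7 discusses recognition and what is left open.

## 2. PRELIMINARIES

### 2.1. Relations between the tasks

**Remark 4.** *A scheme for (A) gives schemes for (B) and (C). If each column has at most three ones, a scheme for (B) gives one for (C).*

To get (B) from (A), assign every covered row to one center that covers it, and keep the $p$ centers that receive the most weight. For (C), use unit weights and try every $p$.

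For the last statement, try every $p$ again. When $p=\tau(M)$ there are at most $3p$ rows. So (B) leaves at most $3\epsilon p$ of them uncovered, and we add one column for each.

### 2.2. Exchange graphs

Suppose the columns are colored with two colors. A row is *mixed* if it contains both colors. An *exchange graph* [22] is a graph $K$ on the columns such that each edge joins different colors, and each mixed row contains both ends of some edge. A row is *private* for an edge if it contains that edge and no other.

Call $K$ *extremal* if it has the fewest edges and, subject to this, the largest sum of squared degrees. Then every edge has a private row.

**Lemma 5.** *Let $K$ be extremal, let $e\ne e'$ be edges, and let $a\in e$ and $a'\in e'$ be distinct. Then some private row of $e$ misses $a'$, or some private row of $e'$ misses $a$.*

*Proof.* Suppose not. If $a$ and $a'$ have different colors, replace $e$ and $e'$ by $aa'$. A mixed row whose edges were all in $\{e,e'\}$ contains $aa'$. So this is an exchange graph with fewer edges.

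If they have the same color, assume $\deg a\le\deg a'$ and write $e=ab$. The private rows of $e$ contain $a'b$, so $a'b$ is not an edge. Replacing $ab$ by $a'b$ gives an exchange graph with a larger sum of squared degrees. $\square$

## 3. NECESSITY PROOF OF THEOREM 1

Unless P = NP, minimum vertex cover in cubic graphs has no polynomial time approximation scheme [2]. Let $G_0$ be a cubic graph with $n$ nodes and vertex cover number $\tau_0\ge n/2$.

In each case below we build an $F$-free matrix with at most three ones per column and with $\tau(M)=\tau_0+\lambda n$, where $\lambda$ depends only on $F$. A cover of $M$ of size $k$ will yield a vertex cover of size at most $k-\lambda n$. This excludes a scheme for (C), and by Remark 4 also for (A) and (B).

**Lemma 6.** *Such a matrix exists if $F$ violates (i).*

*Proof.* We use the standard subdivision argument. Let $\ell$ be the number of nodes of $G(F)$. Insert $2\ell$ nodes in each edge of $G_0$, and let $M$ be the edge-node matrix of the result. Inserting two nodes in an edge raises the vertex cover number by one, and covers are converted in the obvious way.

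A connected subgraph of $G(M)$ with at most $\ell$ nodes is a tree with at most one node of degree three, and that node is a column. So $M$ is $F$-free. $\square$

**Lemma 7.** *Such a matrix exists if $F$ satisfies (i) and violates (ii).*

*Proof.* Take one row for each edge of $G_0$. For each node $v$, with incident edges $e_1,e_2,e_3$, create three columns $a_v,m_v,b_v$. Put $a_v$ in the rows $e_1,e_2$, and put $b_v$ in the rows $e_2,e_3$. Add the rows $\{a_v,m_v\}$ and $\{m_v,b_v\}$.

A cover uses at least one of these three columns. If it uses only one, that column is $m_v$. If it uses more, they can be replaced by $a_v,b_v$, which cover $e_1,e_2,e_3$. Hence $\tau(M)=\tau_0+n$, and covers are converted as required.

The center of a tripod in $M$ is some $a_v$ or $b_v$, say $a_v$. One leg starts with $e_2$. Another follows
$$\{a_v,m_v\},\quad m_v,\quad\{m_v,b_v\},$$
and cannot continue to $b_v$, because $b_v$ lies in $e_2$. So $M$ is $T(4,4,4)$-free. Since $F$ contains $T(4,4,4)$, the matrix $M$ is $F$-free. $\square$

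## 4. SUFFICIENCY PROOF: THE SHAPE OF AN EXCHANGE GRAPH

In this section $t\ge3$, the matrix $M$ is $T(3,t,t)$-free, its columns are colored, and $K$ is an extremal exchange graph. We discard all rows that are not private. Each remaining row contains exactly one edge of $K$, and we call it a row *of* that edge.

Let $\Gamma$ be the graph that joins two columns when they lie in a common remaining row. It contains $K$, and every row is a clique of $\Gamma$. Hence an induced tree of $\Gamma$, with one row chosen for each edge, is an induced tree of $G(M)$ in which all lengths are doubled.

A *trident* consists of a set $U$ that induces a connected subgraph of $K$, and three disjoint paths of length $t$ in $\Gamma$. The $i$-th path goes from $o_i\in U$ to a column $u_i$. Its nodes other than $o_i$ are outside $U$, and their only $\Gamma$-neighbors in the trident are their neighbors along that path.

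**Theorem 8.** *Under the assumptions of this section there is no trident.*

Suppose there is one, and let $\Gamma'$ be the subgraph of $\Gamma$ that it induces. For the rest of this section, adjacency between columns refers to $\Gamma'$. Every node of degree at least three is in $U$.

A *ray* from $a\in U$ is an induced path from $a$ to one of $u_1,u_2,u_3$. It has length at least $t$, and we also view it as a path of $G(M)$. So $G(M)$ has no induced tripod in which two legs contain rays and the third has length at least three. We call such a tripod *forbidden*.

### 4.1. Junctions

A *junction* is a set $J$ of three columns of $U$ that lie in a common row, together with a ray from each of them. The rays must be disjoint, and the only edges between different rays must be those inside $J$.

The *trace* of a row $Q$ is $Q\cap J$. A row is *full* if its trace is $J$. A node of $\Gamma'$ is *free* if it is on none of the rays and has no neighbor on them outside $J$.

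A row that contains a free column, or two columns of $J$, meets the rays only in $J$. A row used along a ray contains no free column and no column of another ray. Thus, to check that the tripods below are induced, we only need to look at $J$ and at the free columns.

**Lemma 9.** *Let $J$ be a junction and let $m$ be a free column in (b) and (c).*

- *(a) At most one two-element subset of $J$ occurs as a trace.*
- *(b) Suppose some row contains distinct $a,b\in J$ and misses $m$. Let $Q,Q'$ be rows that contain $m$. If $Q$ contains $a$ but not $b$, then $Q'$ contains $a$ or $b$.*
- *(c) If some full row misses $m$, then any two non-full rows through $m$ have equal or complementary traces.*

*Proof.* (a) Rows with traces $\{a,b\}$ and $\{a,c\}$, together with the three rays, form a forbidden tripod centered at $a$.

(b) Let $Q_0$ contain $a,b$ and miss $m$. If the claim fails, there is a forbidden tripod centered at $a$. Its legs are the ray of $a$, the path $Q_0,b$ followed by the ray of $b$, and the path $Q,m,Q'$.

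(c) Suppose $a\in J$ lies in $Q$ and not in $Q'$. By (b), each column of $J\setminus Q$ lies in $Q'$. So the two traces cover $J$. If they intersected, they would be different two-element sets, contrary to (a). $\square$

If a two-element trace exists, we call it *the pair* of $J$.

An *exit* at $a\in J$ is an edge $am$ of $K$ such that either $m\in J$, or $m$ is free and has degree at least two in $K$. In the second case a *next row* is a row of another edge at $m$. A next row misses $a$, since it does not contain the edge $am$. Lemma 9(c) therefore gives:

$(*)$ If some full row misses $m$, then a non-full row of the exit $am$ and a next row have complementary traces. One of these traces is the pair of $J$.

**Lemma 10.** *Let $J=\{a,b,c\}$. If there are distinct exits $e$ at $a$ and $e'$ at $b$, then the pair of $J$ exists and contains $c$.*

*Proof.* Suppose that no two-element trace contains $c$. Write $e=am$ and $e'=bm'$. By Lemma 5 and symmetry, some row $Q_1$ of $e$ misses $b$. Its trace is $\{a\}$, so $m$ is free. Let $Q_2$ be a next row.

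Since $\{b,c\}$ is not a trace, $(*)$ shows that every full row contains $m$, and hence $e$. So no full row contains $e'$. It follows that $m'$ is free and lies in no full row.

Let $Q_1'$ be a row of $e'$ and let $Q_2'$ be a next row. By $(*)$ their traces are $\{a,b\}$ and $\{c\}$, respectively. The row $Q_1'$ misses $m$, because it does not contain $e$. Lemma 9(b), applied to $Q_1$ and $Q_2$, now gives $b\in Q_2$. So $Q_2$ has trace $\{b\}$.

The column $m$ is not in $Q_2'$. Otherwise $Q_1,Q_2,Q_2'$ and the three rays would form a forbidden tripod centered at $m$. By Lemma 9(c), the column $m'$ is in neither $Q_1$ nor $Q_2$, since their traces are neither equal nor complementary to that of $Q_1'$.

We obtain a forbidden tripod centered at $a$. Its legs are the ray of $a$, the path $Q_1',m',Q_2',c$ followed by the ray of $c$, and the path $Q_1,m,Q_2$. $\square$

The next lemma says that $K$ cannot use all three directions of a junction.

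**Lemma 11.** *Let $J=\{x,y,z\}$ and $J'=\{x',y,z\}$ be junctions, possibly with $x=x'$. Then $K$ does not contain both a path $P$ from $x$ to $y$ and a path $P'$ from $x'$ to $z$ whose internal nodes are free for both junctions.*

*Proof.* Suppose it does. There are three cases.

**Case 1.** *Either $x=x'$, or both paths have internal nodes.* For any two columns of $J$, the end edges of $P$ and $P'$ provide distinct exits at these two columns. By Lemma 10 the pair of $J$ contains all three columns, which is absurd.

**Case 2.** *$x\ne x'$, $P=xy$ and $P'=x'z$.* No row contains both edges. So a full row of $J$ misses $x'$, and a full row of $J'$ misses $x$. Hence $\{y,z\}$ is the pair of both junctions. By Lemma 9(a), every row of $xy$ contains $z$, and every row of $x'z$ contains $y$. This contradicts Lemma 5.

**Case 3.** *$x\ne x'$ and exactly one path has internal nodes.* By symmetry let $P'=x'z$. Let $xm$ and $m'y$ be the first and last edges of $P$.

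In $J'$, the edge $m'y$ is an exit at $y$, and $x'z$ is an exit at both of its ends. By Lemma 10 the pair of $J'$ is $\{x',z\}$. So every row through $y$ and $z$ contains the edge $x'z$, and thus no edge of $P$. In particular, a full row of $J$ is full for $J'$ and misses $m$ and $m'$.

Applying Lemma 10 to the two end edges of $P$, we see that the pair of $J$ contains $z$. A row of $m'y$ contains $y$ and misses $z$. By $(*)$ its trace is the complement of the pair, so the pair of $J$ is $\{x,z\}$.

Let $Q_1$ be a row of $xm$ and let $Q_2$ be a next row. By $(*)$ their traces on $J$ are $\{x,z\}$ and $\{y\}$. The row $Q_1$ does not contain the edge $x'z$, so its trace on $J'$ is $\{z\}$. By Lemma 9(c), the trace of $Q_2$ on $J'$ is $\{x',y\}$. This is not the pair of $J'$, a contradiction. $\square$

### 4.2. The junctions along a path

The following choice is borrowed from the theory of non-separating paths [23]. The use of three distant terminals follows [11, 12].

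Let $D$ be a connected set of $\Gamma'$ that contains $u_3$, and let $\partial$ be the set of its neighbors outside $D$. Require that $u_1$ and $u_2$ lie in the same component $\Sigma$ of $\Gamma'-(D\cup\partial)$. The set $\{u_3\}$ qualifies. Choose $D$ maximal.

Let $v\in\partial$. It is not adjacent to $u_1$ or $u_2$, whose only neighbors are in $\Sigma$. By maximality, deleting the neighbors of $v$ separates $u_1$ from $u_2$ in $\Sigma$. Define the following sets.

- $L_v$ and $R_v$ are the resulting components that contain $u_1$ and $u_2$.
- $A_v$ is the set of neighbors of $v$ in $\Sigma$ that have a neighbor in $L_v$.
- $B_v$ is defined in the same way with $R_v$.
- $C_v$ is the rest of $\Sigma$.

**Lemma 12.** *The sets $A_v$ and $B_v$ are disjoint. Any $a\in A_v$ and $b\in B_v$ form a junction with $v$, with any rays through $L_v$, $R_v$ and $D$. All nodes of $C_v$ are free for it. An induced path from $u_1$ to $u_2$ in $\Sigma$ contains exactly two neighbors of $v$. They are consecutive, with the first in $A_v$ and the second in $B_v$.*

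*Proof.* A node of $A_v\cap B_v$ would be the center of a forbidden tripod, with legs through $L_v$, through $R_v$, and through $v$ and $D$. So the sets are disjoint.

Take induced paths from $a,b,v$ to $u_1,u_2,u_3$ through $L_v,R_v,D$. The only edges between these paths lie inside $\{a,b,v\}$. Take a row through $v,a$ and a row through $v,b$. If neither contains all three columns, we get a forbidden tripod centered at $v$. So the three columns lie in a common row. They have degree at least three, and they form a junction.

Nodes of $C_v$ have no neighbors in $L_v\cup R_v\cup D$, so they are free. Finally, on an induced path from $u_1$ to $u_2$, the first neighbor of $v$ is in $A_v$ and the last is in $B_v$. They are adjacent, hence consecutive. $\square$

A *link* of $v$ is a path of $K$ that joins two of the sets $A_v,B_v,\{v\}$ and has all its internal nodes in $C_v$. By Lemmas 11 and 12, all links of $v$ join the same two sets. Call $v$ *left* if it has a link from $A_v$ to $v$, and *right* if it has one from $B_v$ to $v$.

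**Lemma 13.** *Suppose a path of $K$ starts in $L_v\cup A_v$, ends at $v$, and otherwise stays in $\Sigma$. Then $v$ is left and the path ends with a link from $A_v$. The symmetric statement holds for $R_v\cup B_v$. If $v$ is left or right, no path of $K$ inside $\Sigma$ joins $L_v\cup A_v$ to $R_v\cup B_v$.*

*Proof.* Within $\Sigma\cup\{v\}$, all neighbors of $L_v$ outside $L_v$ are in $A_v$, and similarly for $R_v$ and $B_v$. So the path contains a link that starts in $A_v$, and it finishes with a link that ends at $v$. These links join the same two sets, which proves the first claim. A path as in the last claim would contain a link between $A_v$ and $B_v$. $\square$

### 4.3. Remainder of the proof of Theorem 8

Every node of $\partial$ has degree at least three. So the third path of the trident, except possibly $o_3$, lies in $D$, and $o_3\notin\Sigma$. For $c\in U\cap\Sigma$, follow a path of $K$ inside $U$ from $c$ to $o_3$, and stop at its first node outside $\Sigma$. We call this an *escape path*. It ends in $\partial$.

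Fix an induced path $c_0,\dots,c_N$ from $u_1$ to $u_2$ in $\Sigma$. Say that $v\in\partial$ has *position* $i$ if its neighbors on this path are $c_{i-1}$ and $c_i$.

The node $o_1$ lies in $L_v\cup A_v$ for every $v\in\partial$. By Lemma 13, an escape path from $o_1$ ends at a left node. Let $v$ be a left node with the largest position $i$.

We have $c_i\in B_v\subseteq U$. Let an escape path from $c_i$ end at a node $v'$, of position $j$. If $j>i$, then $c_i\in L_{v'}\cup A_{v'}$, so $v'$ is left. This contradicts the choice of $v$. Hence $j\le i$, and the escape path ends with a link from some $b\in B_{v'}$ to $v'$.

**Case 1: $j<i$.** By Lemma 12, $b$ is adjacent to $c_{j-1}$, which lies in $L_v$. So $b\in L_v\cup A_v$. The escape path joins $c_i\in B_v$ to $b$ inside $\Sigma$, contrary to Lemma 13.

**Case 2: $j=i$.** Take a link from $a\in A_v$ to $v$, and a ray from $a$ through $L_v$. This ray and $c_i,\dots,c_N$ form an induced path from $u_1$ to $u_2$. The node $v'$ is adjacent to $c_i$ and not to $c_{i+1}$, so its two neighbors on this path are $a$ and $c_i$. Hence $a\in A_{v'}$, and the rest of the ray lies in $L_v\cap L_{v'}$.

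Symmetrically, $b\in B_v$, and $b$ has a ray whose other nodes lie in $R_v\cap R_{v'}$. With these rays, $\{v,a,b\}$ and $\{v',a,b\}$ are junctions, and all nodes of $C_v\cup C_{v'}$ are free for both. The links from $v$ to $a$ and from $v'$ to $b$ contradict Lemma 11.

This proves Theorem 8. $\square$

## 5. SUFFICIENCY PROOF: SEPARATORS AND LOCAL SEARCH

Let $F$ satisfy (i) and (ii). Then there are integers $s$ and $t\ge3$ such that $F$ is a submatrix of the matrix with $s$ components, each equal to $T(3,t,t)$. All constants in this section depend only on $F$.

### 5.1. Dividing the columns

Let $M$ be an $F$-free matrix with a colored set $W$ of $n$ columns.

**Lemma 14.** *For $2\le k\le n$ there is a set $N$ of $O(k^2+(n/k)\log n)$ columns with the following property. The rows that miss $N$ form a $T(3,t,t)$-free matrix, in which each column shares a row with at most $k^2$ other columns.*

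*Proof.* We build $N$ in three steps, always discarding the rows that meet it.

First, the VC-dimension of the rows is bounded, because a large enough shattered set of columns yields a copy of $F$. For bounded VC-dimension, the $\epsilon$-net theorem [19] gives $O((n/k)\log n)$ columns that meet all rows of size at least $k$. Put these columns in $N$.

Second, for $Z\subseteq W$, join two columns of $Z$ when some row meets $Z$ in exactly these two. This graph does not contain $s$ disjoint subdivided claws with legs of length $t$, since their nodes and edges would give a submatrix containing $F$. A graph that excludes a fixed forest as a subgraph has bounded average degree. So this graph has at most $\gamma|Z|$ edges, for a constant $\gamma$.

As in [13], put each column in $Z$ independently with probability $1/k$. Two columns that share a row of size less than $k$ become an edge with probability at least $1/(3k^2)$. The expected number of edges is at most $\gamma n/k$. So there are at most $3\gamma kn$ such pairs, and at most $6\gamma n/k$ columns are in more than $k^2$ of them. Add these columns to $N$.

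Third, while a copy of $T(3,t,t)$ remains, add to $N$ its columns and all columns that share a remaining row with them. This adds $O(k^2)$ columns. Different copies found in this way are disjoint and have no edges of $G(M)$ between them. So there are fewer than $s$ rounds. $\square$

**Lemma 15.** *There are constants $\delta>0$ and $n_0$ such that, for $n\ge n_0$, we can write $W=W_1\cup W_2$ with*
$$|W_1|,|W_2|\le\tfrac45n,\qquad|W_1\cap W_2|\le n^{1-\delta},$$
*so that every mixed row is mixed on $W_1$ or on $W_2$.*

*Proof.* Apply Lemma 14 with $k=\lfloor n^{1/(4t+4)}\rfloor$. Let $K$ be an extremal exchange graph on $W$ for the rows that miss $N$. Define $\Gamma$ as in Section 4, so that its degrees are at most $k^2$. Let $S(u)$ be the set of columns at $\Gamma$-distance at most $t$ from $u$.

We claim that deleting at most three sets $S(u)$ leaves no component of $K$ with more than $3n/4$ nodes. Suppose instead that such a *large* component always remains. It is unique.

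Choose $u_1,u_2,u_3\in W$ independently and uniformly. For each $i$, the probability that $u_i$ is outside the large component left by deleting the other two sets is less than $1/4$. The probability that two of the three sets meet is at most $3(k^2+1)^{2t}/n=o(1)$. So for large $n$ some choice avoids all these events.

Let $C$ be the large component left by deleting all three sets. It is contained in the large component left by deleting any two. So there is a path of $K$ from $u_i$ to $C$ that avoids the other two sets. Let $o_i$ be its last node before it first enters $C$. Then $o_i\in S(u_i)$. Since $o_i$ has a neighbor outside $S(u_i)$, its distance from $u_i$ is exactly $t$.

Take a shortest path of $\Gamma$ from $o_i$ to $u_i$. Its nodes other than $o_i$ have all their neighbors in $S(u_i)$. Thus these three paths and $U=C\cup\{o_1,o_2,o_3\}$ form a trident. This contradicts Theorem 8 and proves the claim.

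Let $S$ be the union of $N$ and the sets given by the claim. For $\delta=1/(4t+5)$ and large $n$ we have $|S|\le n^{1-\delta}\le n/20$. Arrange the components of $K-S$ into two groups with at most $3n/4$ nodes each, and add $S$ to both groups. This defines $W_1$ and $W_2$.

A mixed row that meets $N$ has a column in both sets, so it is mixed on one of them. Any other mixed row contains an edge of $K$, and that edge lies inside $W_1$ or inside $W_2$. $\square$

We now iterate, as in [17].

**Lemma 16.** *For $0<\eta<1$ there is an integer $b\le(2/\eta)^{O(1)}$ with the following property. The set $W$ is a union of nonempty blocks of size at most $b$, with total size at most $(1+\eta)n$, such that every mixed row is mixed on some block.*

*Proof.* Let $b\ge n_0$, and split by Lemma 15 as long as a set has more than $b$ columns. Put $b_j=(5/4)^jb$. A set whose size is in $(b_j,b_{j+1}]$ is replaced by two sets of size at most $b_j$, and its contribution to the total size grows by a factor of at most $1+b_j^{-\delta}$. By induction the final total is at most
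$$n\prod_{j\ge0}(1+b_j^{-\delta})\le n\exp\big(O(b^{-\delta})\big).$$
A suitable $b$ makes this at most $(1+\eta)n$. $\square$

### 5.2. Improving a solution

**Lemma 17.** *Let $M$ be $F$-free, and let $b$ be as in Lemma 16. Let $X,Y\subseteq V$ satisfy $|X|-|Y|\ge\eta(|X|+|Y|)$ and $f(X)>f(Y)$. Then some exchange of at most $2b^2$ columns decreases $f(X)$ by at least $(f(X)-f(Y))/(2|V|)$.*

*Proof.* Apply Lemma 16 to the symmetric difference $W$ of $X$ and $Y$, with color classes $X\setminus Y$ and $Y\setminus X$. There are at most $2|V|$ blocks $W_j$.

Let $Y_j=Y\cap W_j$. Let $X_j$ consist of the columns of $X\cap W_j$ that lie in no other block. The integers $d_j=|Y_j|-|X_j|$ lie in $[-b,b]$, and
$$\sum_jd_j\le|Y|-|X|+\eta|W|\le0.$$

We partition the blocks into groups of at most $2b$ blocks, so that the sum of the $d_j$ in each group is nonpositive. To do this, add dummy numbers equal to one until the total is zero. List the numbers, taking a nonnegative one when the partial sum is nonpositive, and a negative one otherwise. All partial sums lie in $(-b,b]$. If there are more than $2b$ numbers, two of the first $2b+1$ partial sums coincide. This gives a group of at most $2b$ numbers with sum zero. Remove it and repeat, and finally discard the dummies.

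For a group $g$, obtain $Z_g$ from $X$ by removing the sets $X_j$ and adding the sets $Y_j$, for $j\in g$. This removes at most $2b^2$ columns and adds no more than it removes. Consider a row $R$.

- Suppose $R$ meets both $X$ and $Y$. If it meets $X\cap Y$, then it meets every $Z_g$. Otherwise it contains columns $x\in X$ and $y\in Y$ of some block $W_j$. If $j\in g$ then $y\in Z_g$, and if $j\notin g$ then $x\in Z_g$. So again $R$ meets every $Z_g$.
- If $R$ meets $X$ but not $Y$, then it misses at most one $Z_g$, because the sets $X_j$ are disjoint.
- If $R$ meets $Y$ but not $X$, then it meets at least one $Z_g$.

Therefore
$$\sum_g\big(f(X)-f(Z_g)\big)\ge f(X)-f(Y).$$
Take the best group, and put back removed columns until the size is $|X|$. This does not increase $f$. $\square$

### 5.3. Remainder of the proof of Theorems 1 and 2

Let $q=\min\{|V|,\lfloor(1+\epsilon)p\rfloor\}$, $\eta=\epsilon/6$ and $r=\max\{2b^2,\lceil4/\epsilon\rceil\}$. The case $q=|V|$ is trivial. If $p\le2/\epsilon$ then $q\le r$, so a single exchange reaches any set of size $q$.

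Otherwise $q-p\ge\epsilon p/2\ge\eta(p+q)$. Lemma 17 then applies to any $X$ of size $q$ with $f(X)>f_p$, taking for $Y$ an optimal set of size $p$. So such an $X$ is not $r$-optimal.

Moreover, the best exchange of at most $r$ columns multiplies the excess $f(X)-f_p$ by at most $1-1/(2|V|)$. The excess is an integer, so it is nonpositive after $O\big(|V|\log(2+\sum_Rw(R))\big)$ best exchanges. Each of these is found by examining $|V|^{O(r)}$ candidates.

This proves Theorem 2. Together with Remark 4 and Section 3, it proves Theorem 1. $\square$

## 6. THE LINEAR RELAXATION

Here we prove Theorem 3, adapting the row deletion argument used for Berge's balanced matrices [6].

Suppose $M$ contains one of the two obstructions. Set $y=1/2$ on its columns and $y=0$ elsewhere, and set $z(R)=\max\{0,1-y(R)\}$, where $y(R)=\sum_{v\in R}y(v)$. The obstruction has an even number of columns, so $p=y(V)$ is an integer. Equation (1), the zero coordinates, and the equations $y(R)=1$ for the rows of the obstruction determine $y$. So we have a fractional extreme point.

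For the converse, call a nonempty set $U$ of columns *bad* if some system
$$y(U)=q,\qquad y(R\cap U)=1\quad(R\in\mathcal R),$$
with $q$ an integer and $\mathcal R$ a set of rows, has a unique solution, and this solution lies in $(0,1)^U$. The fractional $y$-coordinates of a fractional extreme point form a bad set.

Choose a smallest bad set $U$, and keep $|U|-1$ rows so that the system is nonsingular. Clearly $|U|\ge3$.

Delete one row. The remaining equations define a line, which meets $[0,1]^U$ in a segment. Both ends of the segment are integral, since otherwise the fractional coordinates of one end would form a smaller bad set. The segment meets $(0,1)^U$, so its ends are complementary. Hence $|U|=2q$. Each remaining row has exactly two ones in $U$, one in the support of each end.

The deleted row was arbitrary. So the rows are the edges of a graph on $U$ that becomes bipartite when any edge is deleted. It has no even cycle, by nonsingularity. If it has an odd cycle, then this cycle uses all $|U|-1$ edges and leaves one isolated column.

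Otherwise the graph is a tree. It is not a path, because the rows of a perfect matching would add up to the row of the equation $y(U)=q$. So it has a node of degree at least three, and $M$ contains $H$. $\square$

## 7. RECOGNITION OF THESE CLASSES OF MATRICES

Conditions (i) and (ii) can be read off the graph $G(F)$. For fixed $F$, one can test in polynomial time whether $M$ is $F$-free by enumerating its submatrices of the size of $F$. The interchange algorithm does not need this test, and the exchange graphs and blocks appear only in its analysis.

The matrices of Section 3 show that the exact problems are NP-hard whenever (i) or (ii) fails. We have not decided whether they can be solved exactly in polynomial time for every $F$ that satisfies both conditions. Our approximation guarantees also do not cover opening costs that depend on the site.

## REFERENCES

[1] V. E. Alekseev, *The effect of local constraints on the complexity of determination of the graph independence number*, in Combinatorial-Algebraic Methods in Applied Mathematics, Gorky, 1982, pp. 3–13 (in Russian).

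[2] P. Alimonti and V. Kann, *Some APX-completeness results for cubic graphs*, Theoret. Comput. Sci., 237 (2000), pp. 123–134.

[3] M. Baïou and F. Barahona, *On the linear relaxation of the p-median problem I: oriented graphs*, IBM Research Report RC24396, 2007.

[4] M. Baïou and F. Barahona, *On the linear relaxation of the p-median problem*, Discrete Optim., 8 (2011), pp. 344–375.

[5] M. Baïou, F. Barahona, and J. Correa, *On the p-median polytope and the intersection property: polyhedra and algorithms*, SIAM J. Discrete Math., 25 (2011), pp. 1–20.

[6] C. Berge, *Balanced matrices*, Math. Programming, 2 (1972), pp. 19–31.

[7] S. Bhore, T. M. Chan, and P. Manurangsi, *Approximation algorithms for geometric maximum coverage*, arXiv:2607.29160, 2026.

[8] K. Bringmann, L. Kozma, S. Moran, and N. S. Narayanaswamy, *Hitting set for hypergraphs of low VC-dimension*, arXiv:1512.00481, 2015.

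[9] T. M. Chan and S. Har-Peled, *Approximation algorithms for maximum independent set of pseudo-disks*, Discrete Comput. Geom., 48 (2012), pp. 373–392.

[10] S. Chaplick, M. De, A. Ravsky, and J. Spoerhase, *Approximation schemes for geometric coverage problems*, in Proc. ESA, 2018.

[11] M. Chudnovsky, M. Pilipczuk, M. Pilipczuk, and S. Thomassé, *Quasi-polynomial time approximation schemes for the maximum weight independent set problem in H-free graphs*, in Proc. SODA, 2020.

[12] M. Chudnovsky and P. Seymour, *The three-in-a-tree problem*, Combinatorica, 30 (2010), pp. 387–417.

[13] K. L. Clarkson and P. W. Shor, *Applications of random sampling in computational geometry, II*, Discrete Comput. Geom., 4 (1989), pp. 387–421.

[14] G. Cornuéjols, M. L. Fisher, and G. L. Nemhauser, *Location of bank accounts to optimize float*, Management Sci., 23 (1977), pp. 789–810.

[15] G. Cornuéjols, G. L. Nemhauser, and L. A. Wolsey, *A canonical representation of simple plant location problems and its applications*, SIAM J. Algebraic Discrete Methods, 1 (1980), pp. 261–272.

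[16] U. Feige, *A threshold of ln n for approximating set cover*, J. ACM, 45 (1998), pp. 634–652.

[17] G. N. Frederickson, *Fast algorithms for shortest paths in planar graphs, with applications*, SIAM J. Comput., 16 (1987), pp. 1004–1022.

[18] P. Gartland, D. Lokshtanov, T. Masařík, M. Pilipczuk, M. Pilipczuk, and P. Rzążewski, *Maximum weight independent set in graphs with no long claws in quasi-polynomial time*, in Proc. STOC, 2024.

[19] D. Haussler and E. Welzl, *ε-nets and simplex range queries*, Discrete Comput. Geom., 2 (1987), pp. 127–151. See also [20].

[20] J. Komlós, J. Pach, and G. Woeginger, *Almost tight bounds for ε-nets*, Discrete Comput. Geom., 7 (1992), pp. 163–173.

[21] J.-H. Lin and J. S. Vitter, *ε-approximations with minimum packing constraint violation*, in Proc. STOC, 1992.

[22] N. H. Mustafa and S. Ray, *Improved results on geometric hitting set problems*, Discrete Comput. Geom., 44 (2010), pp. 883–895.

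[23] W. T. Tutte, *How to draw a graph*, Proc. London Math. Soc., 13 (1963), pp. 743–767.
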